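\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\im}{im}
\newcommand{\q}{\mathbf q}

\begin{document}

\title{\LARGE\bf Exact Regulation and the Sharp Robust Event Threshold\\ for Linear Systems with Noise-Free Neuromorphic Vision Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neuromorphic vision sensor reports only the instants at which the log-luminosity of a pixel has moved by a threshold $h$, and the direction of the move. Singh, Yong and Frazzoli gave a sufficient bound on $h$ for an $H_\infty$ controller to bring a linear plant within $\epsilon$ of a set-point. We determine what is possible when all deterministic causal controllers are allowed. The plant is known, stabilizable, detectable and not asymptotically stable, and its input is unconstrained. The pixels are noise-free, have a known threshold and unknown initial references, and are insensitive in an arbitrarily thin band around zero luminosity. Without disturbances or latency, every $h$ permits exponential convergence to the set-point itself, with finitely many events. If $\epsilon$-regulation must survive disturbances that tend to zero, a finite critical threshold $h^*$ appears: the task is possible for $h<h^*$ and impossible for $h>h^*$. We give a formula for $h^*$ in terms of one extremal constant of the plant per pixel. Below $h^*$, our controller also tolerates sufficiently small persistent disturbances and latencies.
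\end{abstract}

\section{Introduction}

Each pixel of a Dynamic Vision Sensor (DVS) stores a reference luminosity. When the incoming light differs from that reference by a fixed factor, the pixel emits an event and updates the reference \cite{dvs,survey}. The logarithm of the factor is the event threshold $h$.

A large threshold is attractive because it produces few events. However, a camera at rest produces none, so a regulator that succeeds also silences its own sensor. This paper asks how large $h$ can be for a given regulation tolerance $\epsilon$.

\emph{Literature Review.} The closest work is that of Singh, Yong and Frazzoli \cite{source}, which builds on \cite{cdc}. They hold an estimate of the luminosity between events, bound its relative error by a sector, and design an $H_\infty$ controller. For initial references known to lie in intervals $[m_i,M_i]$, their Theorem~2 gives the sufficient condition
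\begin{equation}\label{eq:old}
h\le \log_b\sqrt{\min_i\Big(\frac{m_i}{M_i}\Big)\frac{1+\delta_z^*}{1-\delta_z^*}},
\end{equation}
where $\delta_z^*$ depends on $\epsilon$ and on closed-loop DC gains. This bound is optimized only over the parameters of their estimator. The same authors treat noise in \cite{acc} and continue the study of regulation in \cite{tac}. We have not had access to the text of \cite{tac}, and our comparisons are with \cite{source}. More recently, Mordad et al.\ \cite{mordad} use a deliberate oscillation to keep an event camera informative, and prove local stability of a limit cycle for a ground robot. Hashimoto et al.\ \cite{hashimoto} estimate dynamics from the log-luminosity increment between consecutive events. To our knowledge, no necessary and sufficient threshold for the regulation problem has been available.

Several of our tools are known. Level-crossing times have been used for state estimation and stabilization \cite{sur,kofman}, and their value under delay is studied in \cite{timing}. Inputs that force the crossing of a known level appear in \cite{wang08}, and observability from irregular samples is studied in \cite{wang11}. Our amplitude update adapts the zooming technique of quantized control \cite{zoom}. Here the sensor cannot be zoomed, its levels are unknown, and the motion that excites it counts against the tolerance.

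\emph{Contributions.} We consider a known, stabilizable and detectable linear time-invariant (LTI) plant that is not asymptotically stable and has an unconstrained input. We use the noise-free sensor of \cite{source}, with a precise version of the band around zero proposed there.
\begin{enumerate}
\item Without disturbances or latency, as in \cite{source}, condition \eqref{eq:old} can be dropped. For every $h>0$, one controller makes the state converge exponentially to the set-point. It needs no bound on the initial state or references (Theorem~\ref{thm:exact}).
\item Under disturbances that tend to zero, we find the optimal worst-case asymptotic error for each vector of initial references. Our controller comes arbitrarily close to it and tolerates small persistent disturbances and latencies (Theorem~\ref{thm:robust}). No deterministic causal controller does better, even if it knows the initial condition (Theorem~\ref{thm:converse}).
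\item We deduce the critical threshold for such robust regulation (Theorem~\ref{thm:hstar}). For the outputs considered in \cite{source} and unknown references, it is
\begin{equation}\label{eq:new}
h^*=\log_b\sqrt{\frac{d+\kappa\epsilon}{d-\kappa\epsilon}},
\end{equation}
provided $d-\kappa\epsilon$ is at least the half-width of the band. Here $d$ is the smallest absolute pixel luminosity at the set-point, and $\kappa$ is the largest change of luminosity from its set-point value along a periodic motion of the plant in the unit ball. The theorem also allows each pixel its own luminosity gradient.
\end{enumerate}

\emph{Outline.} Section~II describes the model and the two regulation tasks. Section~III constructs the controllers and proves the matching lower bound. Section~IV evaluates $h^*$ for the example of \cite{source}, and Section~V lists open questions.

\section{Problem Formulation}

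\emph{LTI System.} After a shift of the set-point to the origin, the plant and the luminosities of the $r$ pixels are
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+w,\qquad y_i=c_i'x+d_i,\quad i=1,\dots,r.
\end{equation}
Here $x\in\mathbb R^n$, the data $A,B,c_i,d_i$ are known, and $w$ is an unknown bounded measurable disturbance. The model of \cite{source} is the case $w=0$, $c_i=c$, $d_i=c'(x_d+\delta x_i)$, with set-point $x_d$ and pixel offsets $\delta x_i$. The Appendix gives a physical example with distinct $c_i$. Vector norms are Euclidean, and $\|\cdot\|_\infty$ is their supremum over time.

Let $\mathcal V$ be the set of complex eigenvectors of $A$ whose eigenvalues have nonnegative real part, and put
\[
\mathcal I(v)=\{i:c_i'v\ne0\},\qquad \mathcal J=\bigcup_{v\in\mathcal V}\mathcal I(v).
\]
Throughout, $(A,B)$ is stabilizable, $\mathcal V\neq\emptyset$, and the plant is detectable, that is, every $\mathcal I(v)$ is nonempty. We fix $K$ such that $F=A+BK$ is Hurwitz.

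Write $\mathbb R^n=\mathcal X_u\oplus\mathcal X_s$ for the spectral splitting of $A$ into $\operatorname{Re}\lambda\ge0$ and $\operatorname{Re}\lambda<0$. Let $\Pi$ be the projection onto $\mathcal X_u$ along $\mathcal X_s$, and let the $n_u$ columns of $U$ be an orthonormal basis of $\mathcal X_u$. The unobservable subspace of $(A,c_i')$ is denoted by $\mathcal N_i$.

\emph{DVS Model.} Fix a base $b>1$ and a known threshold $h>0$, and set $\rho=b^{-h}$. A purely logarithmic pixel fires infinitely often when $y_i$ crosses zero, and \cite{source} inserts a thin band around zero for this reason. We model the band by letting pixel $i$ respond to
\[
Y_i=\max\{|y_i|,\beta\},
\]
where $\beta>0$ is fixed and may be arbitrarily small. The pixel fires an event of polarity $p\in\{-1,+1\}$ when $Y_i$ reaches $q_i\rho^{-p}$, and its reference $q_i$ then jumps to that value. The sign of $y_i$ is not reported. Initial conditions are always assumed to satisfy:
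\begin{description}
\item[(A1)] $\rho q_i(0)<Y_i(0)<q_i(0)/\rho$ for every $i$.
\end{description}
We write $\q=(q_1(0),\dots,q_r(0))$. The \emph{levels} of pixel $i$ are the numbers $q_i(0)\rho^k\ge\beta$ with $k\in\mathbb Z$. Taking $q_i$ right-continuous, we have
\begin{equation}\label{eq:band}
\rho q_i(t)<Y_i(t)<q_i(t)/\rho\qquad(t\ge0).
\end{equation}
Hence $q_i(t)=|y_i(t)|$ whenever $|y_i(t)|$ is a level. Moreover, $|y_i|$ is a level at every event, since $Y_i$ is locally constant where $|y_i|<\beta$. The values of $|y_i|$ at consecutive events therefore differ by at least $\beta(\rho^{-1}-1)$. In particular, events do not accumulate along a continuous trajectory.

\emph{Combined System.} An event fired at time $t$ is delivered at a time $\tilde t\in[t,t+\delta]$, where $\delta\ge0$ is the latency bound. The events of each pixel arrive in order. A \emph{controller} is any deterministic causal map from the record of delivery times, pixel indices and polarities to the input. We require that the closed loop have a solution on $[0,\infty)$ with locally integrable input. Given the initial condition, disturbance and delays, this solution is determined from one event to the next.

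\begin{problem}\label{prob}
We consider two tasks.
\begin{enumerate}
\item For $w=0$ and $\delta=0$, design a controller such that $x(t)\to0$ from every initial condition.
\item Given $\epsilon>0$, find the thresholds $h$ that permit \emph{robust $\epsilon$-regulation}. This means that, for $\delta=0$, a single controller gives $\limsup_{t\to\infty}\|x(t)\|<\epsilon$ for every initial condition and every disturbance with $w(t)\to0$.
\end{enumerate}
\end{problem}

\section{Controller Design}

The controller makes the plant follow a scaled periodic motion and reads the state from the events that this motion causes. It raises the amplitude when the events carry too little information, and lowers it otherwise. We first design the motion and the estimator, then bound the errors, and finally prove that the steady amplitude cannot be improved.

\subsection{Design of the probing motion}

A \emph{periodic motion} is a periodic, locally absolutely continuous function $x:\mathbb R\to\mathbb R^n$ with $\dot x-Ax\in\im B$ almost everywhere. Constant functions are allowed. Define
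\begin{equation}\label{eq:kappa}
\kappa_i=\sup\{c_i'x(0): x\text{ is a periodic motion},\ \|x\|_\infty\le1\}.
\end{equation}
By symmetry and time invariance, $|c_i'x(t)|\le\kappa_i\|x\|_\infty$ for every periodic motion.

We shall repeatedly repair approximate motions. Suppose that $P$ is locally absolutely continuous, $f$ is bounded, both have period $T$, and $\dot P-AP-f\in\im B$. We call $f$ a \emph{defect} of $P$. The function
\begin{equation}\label{eq:repair}
z_f(t)=\int_0^\infty e^{Fs}f(t-s)\,ds
\end{equation}
has period $T$ and satisfies $\dot z_f=Az_f+BKz_f+f$. Thus $P-z_f$ is a periodic motion, and $\|z_f\|_\infty\le C_0\|f\|_\infty$ with $C_0=\int_0^\infty\|e^{Fs}\|\,ds$. We also use the tent function $\phi_\Lambda(t)=\max\{1-|t|/\Lambda,0\}$.

\begin{lem}\label{lem:kappa}
Let $i\in\mathcal J$.
\begin{enumerate}
\item[(a)] $0<\kappa_i\le\|c_i\|$.
\item[(b)] Every bounded solution of \eqref{eq:plant} with $w(t)\to0$ satisfies $\limsup|c_i'x|\le\kappa_i\limsup\|x\|$.
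\item[(c)] If some $x_e$ satisfies $\|x_e\|\le1$, $Ax_e\in\im B$ and $c_i/\|c_i\|-x_e\in\im B$, then $\kappa_i=\|c_i\|$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) The upper bound is immediate. Take $v\in\mathcal V$ with $c_i'v\neq0$. By stabilizability, the real and imaginary parts of $v$ lie in the controllable subspace, and $c_i'$ is nonzero on one of them. Steering from zero to that vector and back, and repeating, gives a periodic motion on which $c_i'x\not\equiv0$.

(b) Fix $a>\limsup\|x\|$ and $\Lambda>0$. Extend $\phi_\Lambda(t)x(t_0+t)$, $|t|\le\Lambda$, to a function $P$ of period $2\Lambda$. It has the defect $f=\phi_\Lambda w(t_0+\cdot)+\dot\phi_\Lambda x(t_0+\cdot)$. For all large $t_0$ we have $\|P\|_\infty\le a$ and $\|f\|_\infty\le2a/\Lambda$. Applying \eqref{eq:kappa} to $P-z_f$ gives
\[
|c_i'x(t_0)|\le\kappa_i a+2(\kappa_i+\|c_i\|)C_0a/\Lambda .
\]
Let $t_0\to\infty$, then $\Lambda\to\infty$, and then $a\downarrow\limsup\|x\|$.

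(c) Put $p=c_i/\|c_i\|-x_e$. For $\Lambda<1/2$, let $\chi$ be the extension of $\phi_\Lambda$ from $[-1/2,1/2]$ with period one. The function $P=x_e+\chi p$ stays in the unit ball by convexity, and $c_i'P(0)=\|c_i\|$. It has the defect $f=-\chi Ap$. The integral of $\chi$ over a period is $\Lambda$, so \eqref{eq:repair} gives $\|z_f\|_\infty=O(\Lambda)$. Let $\Lambda\to0$.
\end{IEEEproof}

The next lemma gives a single motion that is nearly extremal for all useful pixels in both directions.

\begin{lem}\label{lem:probe}
For each $\gamma\in(0,1)$ there are $T>0$ and a periodic motion $\bar x$, which is a trigonometric polynomial of period $T$, such that:
\begin{enumerate}
\item[(a)] $\|\bar x\|_\infty\le1$, and $\max c_i'\bar x>\gamma\kappa_i$ and $\min c_i'\bar x<-\gamma\kappa_i$ for every $i\in\mathcal J$;
\item[(b)] for every $i$ and any $n$ distinct integers $j$, the rows $c_i'e^{AjT}$ have common kernel $\mathcal N_i$.
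\end{enumerate}
\end{lem}

\begin{IEEEproof}
Fix $i$ and $n$ distinct integers. The rows in (b) vanish on $\mathcal N_i$. Their successive divided differences span the same row space and converge, as $T\to0$, to $c_i'A^k/k!$, $0\le k<n$. Their rank is therefore $n-\dim\mathcal N_i$ for small $T>0$. Some minor of that order is then a nonzero entire function of $T$. Taking the union of the zero sets over all choices, we see that (b) holds for all $T$ outside a countable set.

Choose $\gamma_1\in(\gamma,1)$ and periodic motions $x^i$ in the unit ball with $c_i'x^i(0)>\gamma_1\kappa_i$, $i\in\mathcal J$. For $T>4r\Lambda$, place translates of the functions $\pm\phi_\Lambda x^i$ on disjoint subintervals of $[0,T]$, and extend periodically. The result $P$ stays in the unit ball and has a defect with $\|f\|_\infty\le1/\Lambda$. If $\Lambda$ is large, the motion $(P-z_f)/(1+C_0/\Lambda)$ satisfies (a) for every such $T$. Choose $T$ so that (b) holds too.

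Finally, take a Fej\'er mean of this motion. Convolution preserves the relation $\dot x-Ax\in\im B$. The Fej\'er kernel is nonnegative with unit mass, so the mean stays in the unit ball. The means converge uniformly, so one of sufficiently high degree keeps the strict inequalities in (a).
\end{IEEEproof}

\subsection{Design of the estimator}

A \emph{descent} of pixel $i$ is a pair $s<t$ of consecutive event times of that pixel, the second of which has polarity $-1$. The following signed form of the usual event relation involves neither the reference nor the unknown sign of the output.

\begin{lem}\label{lem:descent}
Every descent satisfies $y_i(t)=\rho\,y_i(s)$.
\end{lem}

\begin{IEEEproof}
We have $|y_i(t)|=q_i(t)=\rho q_i(s)=\rho|y_i(s)|$. On $[s,t)$, \eqref{eq:band} gives $Y_i>\rho q_i(s)=q_i(t)\ge\beta$. Hence $y_i$ has no zero on $[s,t]$.
\end{IEEEproof}

A descent requires the luminosity to visit two levels. Let $g_i$ be the least $g$ for which $[\,|d_i|-g,|d_i|+g\,]$ contains two levels of pixel $i$. Thus
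\begin{equation}\label{eq:g}
g_i=\min_{\ell\text{ a level of }i}\max\{|d_i|-\ell,\ \ell/\rho-|d_i|\}>0 .
\end{equation}
The optimal asymptotic error will turn out to be
\begin{equation}\label{eq:epsstar}
\epsilon^*(\q)=\max_{v\in\mathcal V}\ \min_{i\in\mathcal I(v)}\frac{g_i}{\kappa_i}.
\end{equation}
The maximum exists because there are only finitely many sets $\mathcal I(v)$.

Fix design parameters $0<\epsilon_0<\epsilon_1$, and take $T$ and $\bar x$ from Lemma~\ref{lem:probe} with $\gamma=\epsilon_0/\epsilon_1$. Let $D$ be the degree of $\bar x$, and put
\[
\bar u=B^\dagger(\dot{\bar x}-A\bar x),\qquad N=4nD^2,\qquad W=(N+3)T,
\]
where $B^\dagger$ is the pseudo-inverse. A \emph{window} is an interval $[a,a+W]$ with $a$ a nonnegative integer multiple of $T$. A descent is \emph{usable} in this window if both delivery times $\tilde s,\tilde t$ lie in $[a+T,a+W)$. If $\delta\le T$, its true times then lie in the window as well. To a usable descent of pixel $i$ we attach the row
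\begin{equation}\label{eq:row}
H=c_i'\big(e^{A(\tilde t-a)}-\rho e^{A(\tilde s-a)}\big).
\end{equation}
A stack of such rows is denoted by $\mathbf H$. The next lemma shows that these rows determine the unstable part of the state, uniformly in the amplitude and in the unknown levels.

\begin{lem}\label{lem:excite}
There is $\eta\in(0,\min\{1,T\}]$ with the following property. Suppose that $\delta\le\eta$, and that a trajectory satisfies $\|x-R\bar x\|\le\eta R$ on a window.
\begin{enumerate}
\item[(a)] If $R\ge\epsilon_1$ and $\epsilon^*(\q)\le\epsilon_0$, then there are $n_u$ usable descents for which the smallest singular value of $\mathbf HU$ is at least $\eta$.
\item[(b)] If $R\ge1/\eta$, then for any $\q$ the rows of all usable descents have their common kernel in $\mathcal X_s$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Each assertion remains true when $\eta$ is decreased. It is therefore enough to rule out, for each of them, a sequence of counterexamples with $\eta\to0$. We omit the sequence index, shift each window to $[0,W]$, and pass to subsequences as needed.

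\emph{Step 1: choice of pixels and levels.} In case (a), let $S=\{i\in\mathcal J:g_i\le\kappa_i\epsilon_0\}$, which we may take to be constant along the sequence, and let $\ell_i$ attain \eqref{eq:g}. In case (b), let $S=\mathcal J$ and let $\ell_i\in[\beta,\beta/\rho)$ be the lowest level. In both cases $S$ meets every $\mathcal I(v)$. The restriction of $A$ to the invariant subspace $\mathcal N_S=\bigcap_{i\in S}\mathcal N_i$ thus has no eigenvalue with nonnegative real part, so
\begin{equation}\label{eq:NS}
\mathcal N_S\subset\mathcal X_s .
\end{equation}
For $i\in S$, the numbers
\[
\alpha_i^-=\frac{\ell_i-|d_i|}{R},\qquad \alpha_i^+=\frac{\ell_i/\rho-|d_i|}{R}
\]
eventually lie in $[-\gamma\kappa_i,\gamma\kappa_i]$. We may assume that they converge. In case (b) both limits are zero.

\emph{Step 2: a descent in each period.} Fix $i\in S$, choose $\sigma\in\{-1,1\}$ with $\sigma d_i=|d_i|$, and put $\psi=\sigma c_i'\bar x$. Then
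\begin{equation}\label{eq:unif}
(\sigma y_i-|d_i|)/R\to\psi\quad\text{uniformly on }[0,W].
\end{equation}
Let $\tau\in[0,T)$ minimize $\psi$, and consider the interval $[\tau+jT,\tau+(j+1)T]$, $1\le j\le N$. By Lemma~\ref{lem:probe}(a), far along the sequence we have $\sigma y_i<\ell_i$ at both endpoints and $\sigma y_i>\ell_i/\rho$ at some interior point $t_+$.

Let $t_-<t_+<t$ be the nearest times on either side of $t_+$ at which $\sigma y_i=\ell_i$. By \eqref{eq:band}, $q_i(t_-)=q_i(t)=\ell_i$ and $q_i(t_+)\ge\ell_i/\rho$. The reference cannot step down to $\ell_i$ during $[t_+,t)$, where $|y_i|>\ell_i$. Hence a negative event occurs at $t$. Since $q_i(t_-)\ne q_i(t_+)$, the preceding event $s$ lies in $(t_-,t)$. We have found a usable descent with
\begin{equation}\label{eq:found}
\sigma y_i(s)=\ell_i/\rho,\qquad \sigma y_i(t)=\ell_i,\qquad
\ell_i\le\sigma y_i\le\ell_i/\rho^2\ \text{ on }[s,t].
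\end{equation}

\emph{Step 3: repeated phases.} We may assume that, for each $j$, the pair $(s-jT,t-jT)$ converges to some $(s_j,t_j)$. By \eqref{eq:unif} and \eqref{eq:found},
\[
\psi(s_j)=\lim\alpha_i^+,\qquad \psi(t_j)=\lim\alpha_i^- .
\]
Both values exceed $\psi(\tau)$, so $s_j,t_j\in(\tau,\tau+T)$. There the nonconstant trigonometric polynomial $\psi$ takes each value at most $2D$ times. At most $4D^2$ distinct pairs occur, and so $n$ of the indices $j$ share one pair $(s^*,t^*)$, with $s^*\le t^*$. Since $\delta\to0$, the corresponding rows \eqref{eq:row} converge to
\[
c_i'e^{AjT}\Phi_i,\qquad \Phi_i=e^{As^*}\big(e^{A(t^*-s^*)}-\rho I\big).
\]
By Lemma~\ref{lem:probe}(b), these $n$ limit rows annihilate $z$ exactly when $\Phi_iz\in\mathcal N_i$. We collect them for all $i\in S$.

\emph{Step 4: case (a).} If $\operatorname{Re}\lambda\ge0$, then $|e^{\lambda(t^*-s^*)}|\ge1>\rho$. Hence $\Phi_i$ is a bijection of $\mathcal X_u$, and also of its invariant subspace $\mathcal N_i\cap\mathcal X_u$. A vector $z\in\mathcal X_u$ annihilated by all limit rows therefore lies in $\mathcal N_S$, and \eqref{eq:NS} gives $z=0$. So some $n_u$ limit rows make $\mathbf HU$ nonsingular. For the corresponding descents, the smallest singular value has a positive limit while $\eta\to0$. This is a contradiction.

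\emph{Step 5: case (b).} Now $R\to\infty$ and $\ell_i$ is bounded. By \eqref{eq:unif} and \eqref{eq:found}, $\psi$ vanishes on $[s^*,t^*]$. Thus $s^*=t^*$ and $\Phi_i=(1-\rho)e^{As^*}$, so the limit rows have common kernel $\mathcal N_S$. The rows before the limit also vanish on $\mathcal N_S$. By lower semicontinuity of rank, their common kernel eventually equals $\mathcal N_S$. In view of \eqref{eq:NS}, this is again a contradiction.
\end{IEEEproof}

\subsection{Feedback law and error quantification}

Put $\mu=\eta/16$. Choose a positive integer multiple $L_0$ of $T$ such that $\|e^{Ft}\|\le\mu$ for $t\ge L_0$, and set
\[
L=L_0+W,\qquad C_s=\int_0^\infty\|e^{At}(I-\Pi)\|\,dt,\qquad
G=1+C_s+(1+L)\max_{0\le t\le L}\|e^{At}\Pi\| .
\]
\emph{Epoch} $k$ is $[t_k,t_{k+1})$, where $t_k=kL$. Its window begins at $a_k=t_k+L_0$. Starting from $\hat x(0)=0$ and $R_0=\epsilon_1$, the controller applies
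\begin{equation}\label{eq:law}
u=R_k\bar u+K(\hat x-R_k\bar x),\qquad \dot{\hat x}=A\hat x+Bu
\end{equation}
during epoch $k$. For each usable descent it records the row \eqref{eq:row} and the residual
\[
\nu=\rho\,\hat y_i(\tilde s)-\hat y_i(\tilde t),\qquad \hat y_i=c_i'\hat x+d_i .
\]
At time $t_{k+1}$ it makes one of two updates.
\begin{itemize}
\item \emph{Success.} Suppose that some $n_u$ usable descents give a matrix $\mathbf HU$ with smallest singular value at least $\eta$. Select them by any fixed rule, stack their residuals in $\boldsymbol\nu$, and set
\begin{equation}\label{eq:success}
\hat x(t_{k+1})=\hat x(t_{k+1}^-)+\zeta,\qquad
\zeta=e^{AW}U(\mathbf HU)^{-1}\boldsymbol\nu,\qquad
R_{k+1}=\max\{\epsilon_1,R_k/2\}.
\end{equation}
\item \emph{Failure.} Otherwise, set
\begin{equation}\label{eq:failure}
\hat x(t_{k+1})=\hat x(t_{k+1}^-),\qquad R_{k+1}=4GR_k .
\end{equation}
\end{itemize}
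The input of an epoch is fixed at its start, so the solution exists for all time. The controller uses neither $x(0)$ nor $\q$.

For the analysis, let $e=x-\hat x$ and $\xi=\hat x-R_k\bar x$. Within an epoch, $\dot e=Ae+w$ and $\dot\xi=F\xi$. Fix any $\omega>\limsup\|w\|$, and define, using the values after the updates,
\[
Z_k=\|\Pi e(t_k)\|+\omega,\qquad V_k=\mu\|\xi(t_k)\|+GZ_k,\qquad \theta_k=V_k/R_k .
\]
Below, $C$ denotes constants that depend only on the plant, $h$, $\beta$ and the design. They do not depend on $x(0)$, $\q$, $w$, $\omega$, $\delta$ or $k$.

\begin{lem}\label{lem:error}
There is such a constant $C_1>0$ for which the following holds whenever $\delta\le\eta$ and $k$ is sufficiently large.
\begin{enumerate}
\item[(a)] $\|x-R_k\bar x\|$ is at most $V_k$ on the window of epoch $k$, and at most $CV_k$ on the whole epoch.
\item[(b)] The update \eqref{eq:failure} gives $\theta_{k+1}\le\theta_k/4+\mu$.
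\item[(c)] The update \eqref{eq:success} gives
\begin{equation}\label{eq:V}
V_{k+1}\le\mu V_k+\mu|R_{k+1}-R_k|+C_1\big(\omega+\delta(R_k+V_k)\big).
\end{equation}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The corrections $\zeta$ lie in $\mathcal X_u$. Hence $e_s=(I-\Pi)e$ has no jumps and obeys the stable equation $\dot e_s=Ae_s+(I-\Pi)w$. For large $k$, both $\|w\|\le\omega$ and $\|e_s\|\le C_s\omega$ hold throughout epoch $k$. Variation of constants then gives
\begin{equation}\label{eq:growth}
\|\Pi e(t)\|+\|e_s(t)\|+\omega\le GZ_k\qquad(t_k\le t<t_{k+1}).
\end{equation}
Also, $\|\xi\|\le\mu\|\xi(t_k)\|$ on the window and $\|\xi\|\le C\|\xi(t_k)\|$ on the epoch. Since $x-R_k\bar x=\xi+e$, part (a) follows.

At the end of the epoch, with $\zeta=0$ in case of failure,
\begin{equation}\label{eq:xi}
\|\xi(t_{k+1})\|\le\mu\|\xi(t_k)\|+\|\zeta\|+|R_{k+1}-R_k| .
\end{equation}
After a failure, \eqref{eq:growth} gives $Z_{k+1}\le GZ_k$. Thus $V_{k+1}\le GV_k+\mu R_{k+1}$, which proves (b).

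For (c), note that every residual satisfies
\begin{equation}\label{eq:residual}
\nu=c_i'\big(e(\tilde t)-\rho e(\tilde s)\big)-\big(y_i(\tilde t)-\rho y_i(\tilde s)\big).
\end{equation}
On the window, $u=R_k\bar u+K\xi$, and so $\|\dot x\|\le C(R_k+V_k)$. By Lemma~\ref{lem:descent}, the last bracket in \eqref{eq:residual} has modulus at most $C\delta(R_k+V_k)$. Moreover,
\begin{equation}\label{eq:free}
\|e(t)-e^{A(t-a_k)}\Pi e(a_k)\|\le C\omega\qquad(a_k\le t<t_{k+1}).
\end{equation}
It follows that $|\nu-H\Pi e(a_k)|\le C(\omega+\delta(R_k+V_k))$. Since $\|(\mathbf HU)^{-1}\|\le1/\eta$, a bound of the same form holds for $\|\zeta-e^{AW}\Pi e(a_k)\|$. Using \eqref{eq:free} at $t_{k+1}^-$, we can choose $C_1$ so that
\[
(G+1)Z_{k+1}\le C_1\big(\omega+\delta(R_k+V_k)\big).
\]
Finally, $\|\zeta\|=\|\Pi e(t_{k+1}^-)-\Pi e(t_{k+1})\|\le GZ_k+Z_{k+1}$. Substituting this in \eqref{eq:xi} yields
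\[
V_{k+1}\le\mu V_k+\mu|R_{k+1}-R_k|+(G+\mu)Z_{k+1},
\]
and \eqref{eq:V} follows.
\end{IEEEproof}

\subsection{Regulation and the largest threshold}

Our first theorem solves Problem~\ref{prob}-1 for every threshold.

\begin{thm}\label{thm:exact}
Under the assumptions of Section~II, let $w=0$ and $\delta=0$. For every $h>0$ there is a controller such that, for all $x(0)$ and $\q$ satisfying (A1), the state converges exponentially to zero and only finitely many events are fired.
\end{thm}

\begin{IEEEproof}
Take $\epsilon_0=1/2$ and $\epsilon_1=1$, and use \eqref{eq:law} with a different test. At $t_{k+1}$, stack all usable descents. If $\ker\mathbf H\not\subset\mathcal X_s$, apply \eqref{eq:failure}. Otherwise, choose any solution $z$ of $\mathbf Hz=\boldsymbol\nu$ and add $e^{AW}z$ to $\hat x$. From then on, use $u=K\hat x$ and $\dot{\hat x}=A\hat x+Bu$, with no further updates.

Suppose that the test never passes. Then $R_k\to\infty$, and Lemma~\ref{lem:error}(b), with $\omega=1$, gives $\limsup\theta_k\le4\mu/3<\eta$. By Lemmas~\ref{lem:error}(a) and~\ref{lem:excite}(b), the test passes for large $k$, a contradiction.

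When it passes, \eqref{eq:residual} and Lemma~\ref{lem:descent} give $\boldsymbol\nu=\mathbf He(a_k)$ exactly. Thus $z$ exists, and the new error $e^{AW}(e(a_k)-z)$ lies in $\mathcal X_s$. Hence $e$ decays exponentially. So does $x$, because $\dot x=Fx-BKe$. Each $y_i$ converges, whereas its moduli at consecutive events differ by at least $\beta(\rho^{-1}-1)$. The number of events is therefore finite.
\end{IEEEproof}

That controller eventually stops using the camera, so it cannot reject disturbances. The controller \eqref{eq:law}--\eqref{eq:failure} keeps probing and can.

\begin{thm}\label{thm:robust}
Under the assumptions of Section~II, let $h>0$ and $0<\epsilon_0<\epsilon_1$. There are constants $\delta_0,\omega_0,C>0$ such that the controller \eqref{eq:law}--\eqref{eq:failure} has the following properties, for every $\delta\le\delta_0$ and every initial condition satisfying (A1) and $\epsilon^*(\q)\le\epsilon_0$.
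\begin{enumerate}
\item[(a)] If $\limsup\|w\|<\omega_0$, then
\[
\limsup_{t\to\infty}\|x(t)\|\le\epsilon_1+C\Big(\limsup_{t\to\infty}\|w(t)\|+\delta\Big).
\]
\item[(b)] For every bounded $w$, the state and input are bounded. Along each such solution, the times between events of a pixel have a positive lower bound.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Set $\delta_0=\min\{\eta,\mu/C_1\}$ and $\omega_0=\eta\epsilon_1/(2C_1)$. We consider only indices large enough for Lemma~\ref{lem:error}. After a success, $R_k\le2R_{k+1}$ and $|R_{k+1}-R_k|\le R_{k+1}$. Dividing \eqref{eq:V} by $R_{k+1}$, and using $C_1\delta\le\mu\le1/16$, we obtain
\begin{equation}\label{eq:theta}
\theta_{k+1}\le\frac{\theta_k}{4}+3\mu+\frac{C_1\omega}{R_{k+1}} .
\end{equation}
By Lemma~\ref{lem:error}(b), this also holds after a failure. Put $R^\sharp=2C_1\omega/\eta$. Since $\mu=\eta/16$,
\begin{equation}\label{eq:contract}
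R_{k+1}\ge R^\sharp\quad\Longrightarrow\quad
\theta_{k+1}-\tfrac{11}{12}\eta\le\tfrac14\big(\theta_k-\tfrac{11}{12}\eta\big).
\end{equation}
By Lemmas~\ref{lem:error}(a) and~\ref{lem:excite}(a), epoch $k$ is a success whenever $\theta_k\le\eta$.

(a) Choose $\omega$ with $\limsup\|w\|<\omega<\omega_0$. Then $R^\sharp<\epsilon_1$, so \eqref{eq:contract} applies at every step, and eventually $\theta_k\le\eta$. All later epochs are successes, and $R_k$ reaches $\epsilon_1$ after finitely many halvings. From then on, \eqref{eq:V} gives
\[
V_{k+1}\le V_k/8+C_1(\omega+\delta\epsilon_1).
\]
By Lemma~\ref{lem:error}(a), $\limsup\|x-\epsilon_1\bar x\|\le C(\omega+\delta)$. Now let $\omega\downarrow\limsup\|w\|$.

(b) Since $R_k\ge\epsilon_1$, \eqref{eq:theta} shows that $\theta_k\le\Theta$ for some finite $\Theta$. Choose a positive integer $p$ with $4^{-p}\Theta\le\eta/12$. Consider a maximal run of consecutive indices with $R_k\ge R^\sharp$, starting at $k_1$. By \eqref{eq:contract}, every epoch $k\ge k_1+p$ of the run is a success. Hence $R_k\le(4G)^pR_{k_1}$ throughout the run. Every run except possibly the first has $R_{k_1}\le4GR^\sharp$.

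Thus $R_k$ and $V_k=\theta_kR_k$ are bounded, and so are $x$, $u$ and $\dot x$. The bound on inter-event times follows because $|y_i|$ must change by at least $\beta(\rho^{-1}-1)$ between events.
\end{IEEEproof}

In Theorem~\ref{thm:robust}, $\epsilon_1$ may be any number above $\epsilon^*(\q)$. We now show that no smaller error can be guaranteed. The controller below may be chosen with full knowledge of the initial condition.

\begin{thm}\label{thm:converse}
Under the assumptions of Section~II, let $h>0$ and $\delta=0$. Fix any controller, any initial condition satisfying (A1), and any $\omega>0$. There is a disturbance with $\|w\|_\infty\le\omega$ and $w(t)\to0$ for which
\[
\limsup_{t\to\infty}\|x(t)\|\ge\epsilon^*(\q).
\]
\end{thm}

\begin{IEEEproof}
Let a unit vector $v$ attain the maximum in \eqref{eq:epsstar}, with eigenvalue $\lambda_1+\mathrm i\lambda_2$, $\lambda_1\ge0$. Pick $i_0\in\mathcal I(v)$, and rotate the phase of $v$ so that $c_{i_0}'v>0$. We first construct $w$ so that the pixels in $\mathcal I(v)$ fire infinitely often.

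Let $\tau_0=0$, and suppose that $w$ has been defined up to time $\tau=\tau_{k-1}$. Consider the two continuations
\[
w^0(t)=0,\qquad w^1(t)=\frac{\omega}{k}\operatorname{Re}\big(e^{\mathrm i\lambda_2(t-\tau)}v\big)\qquad(t>\tau).
\]
Under a common input, the resulting states differ by
\[
z(t)=w^1(t)\int_0^{t-\tau}e^{\lambda_1s}\,ds .
\]
Here $c_{i_0}'z$ is unbounded, while $c_i'z\equiv0$ for $i\notin\mathcal I(v)$.

Suppose that no pixel of $\mathcal I(v)$ fires after $\tau$ in either closed loop. As long as the two event records agree, the inputs agree. The other pixels then see the same luminosities in both loops, so the next event is also the same. Since events do not accumulate, the records agree forever. The two outputs $y_{i_0}$ therefore differ by the unbounded function $c_{i_0}'z$. But both are bounded by \eqref{eq:band}, because pixel $i_0$ is silent. This is a contradiction.

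So at least one continuation makes a pixel of $\mathcal I(v)$ fire. Follow it up to a time $\tau_k>\tau+1$ that lies beyond this event. By induction we obtain $w$ with $\|w\|\le\omega/k$ on $(\tau_{k-1},\tau_k]$, for which some $i\in\mathcal I(v)$ fires infinitely often.

If $x$ is unbounded, there is nothing more to prove. Otherwise $q_i$ takes finitely many values, so it jumps infinitely often between one pair of adjacent levels $\ell$ and $\ell/\rho$. Then $|y_i|$ takes both values at arbitrarily late times. Since $|c_i'x|\ge\big||y_i|-|d_i|\big|$, we get $\limsup|c_i'x|\ge g_i$. Lemma~\ref{lem:kappa}(b) gives $\limsup\|x\|\ge g_i/\kappa_i\ge\epsilon^*(\q)$.
\end{IEEEproof}

We can now solve Problem~\ref{prob}-2. For $i\in\mathcal J$, define
\begin{equation}\label{eq:hstar}
h_i^*=\log_b\sqrt{\frac{|d_i|+\kappa_i\epsilon}{\max\{|d_i|-\kappa_i\epsilon,\ \beta\}}},\qquad
h^*=\min_{v\in\mathcal V}\ \max_{i\in\mathcal I(v)}h_i^* .
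\end{equation}
We call the set-point \emph{bright} if $|d_i|-\kappa_i\epsilon\ge\beta$ for all $i\in\mathcal J$. In that case $h^*$ does not depend on $\beta$. If in addition $c_i=c$ for all $i$, then \eqref{eq:hstar} reduces to \eqref{eq:new}.

\begin{thm}\label{thm:hstar}
Under the assumptions of Section~II, let $\epsilon>0$.
\begin{enumerate}
\item[(a)] Robust $\epsilon$-regulation is possible if $h<h^*$ and impossible if $h>h^*$. For a bright set-point, it is possible if and only if $h<h^*$.
\item[(b)] Let the set-point be bright, and restrict $\q$ to a box $\prod_i[m_i,M_i]$, each point of which satisfies (A1) for some $x(0)$. Robust $\epsilon$-regulation is then possible if and only if every $\mathcal I(v)$ contains a pixel $i$ for which either $h<h_i^*$ or, for some $k\in\mathbb Z$,
\begin{equation}\label{eq:box}
|d_i|-\kappa_i\epsilon<m_i\rho^k\quad\text{and}\quad M_i\rho^{k-1}<|d_i|+\kappa_i\epsilon .
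\end{equation}
In particular, it is impossible for $h\ge2h^*$, even if the references are known exactly.
\end{enumerate}
In each case asserted to be possible, one controller also gives $\limsup\|x\|<\epsilon$ whenever $\limsup\|w\|$ and $\delta$ are sufficiently small.
\end{thm}

\begin{IEEEproof}
For the positive assertions, it suffices to find $\epsilon_0<\epsilon$ with $\epsilon^*(\q)\le\epsilon_0$ for all permitted $\q$. We then apply Theorem~\ref{thm:robust} with $\epsilon_1\in(\epsilon_0,\epsilon)$. For the negative assertions, by Theorem~\ref{thm:converse}, it suffices to find one permitted initial condition with $\epsilon^*(\q)\ge\epsilon$.

(a) Let $h<h^*$. By continuity, this inequality persists when $\epsilon$ is replaced by some $\epsilon_0<\epsilon$. Every $\mathcal I(v)$ then contains a pixel for which the interval
\[
\big[\max\{|d_i|-\kappa_i\epsilon_0,\beta\},\ |d_i|+\kappa_i\epsilon_0\big]
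\]
has length greater than $2h$ on the $\log_b$ scale. It contains two levels, whatever $q_i(0)$ is. Hence $\epsilon^*(\q)\le\epsilon_0$ for all $\q$.

Now let $h\ge h^*$, and let $v$ attain the minimum in \eqref{eq:hstar}. Fix any $x(0)$. For each $i\in\mathcal I(v)$, choose $q_i(0)$ so that $q_i(0)\rho^{\mathbb Z}$ contains the geometric mean of $\max\{|d_i|-\kappa_i\epsilon,\beta\}$ and $|d_i|+\kappa_i\epsilon$. This is compatible with (A1), since every set of the form $q\rho^{\mathbb Z}$ meets $(\rho Y_i(0),Y_i(0)/\rho)$.

If $h>h^*$, then $[\,|d_i|-\kappa_i\epsilon,|d_i|+\kappa_i\epsilon\,]$ contains at most one level. If $h=h^*$ and the set-point is bright, its interior contains at most one. In either case $g_i\ge\kappa_i\epsilon$ for all $i\in\mathcal I(v)$, and so $\epsilon^*(\q)\ge\epsilon$.

(b) For a bright set-point, $g_i<\kappa_i\epsilon$ holds exactly when $q_i(0)$ lies in the open set
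\[
O_i(\epsilon)=\bigcup_{k\in\mathbb Z}\rho^{-k}\big(|d_i|-\kappa_i\epsilon,\ \rho(|d_i|+\kappa_i\epsilon)\big).
\]
These intervals are empty if $h\ge2h_i^*$. Otherwise they have logarithmic length $2h_i^*-h$ and are translates of one another by multiples of $h$. They cover $(0,\infty)$ if $h<h_i^*$, and they are pairwise disjoint if $h\ge h_i^*$. The condition on pixel $i$ in (b) therefore says precisely that $[m_i,M_i]\subset O_i(\epsilon)$.

The open sets $O_i(\epsilon_0)$ increase to $O_i(\epsilon)$ as $\epsilon_0\uparrow\epsilon$. By compactness, all these inclusions persist for some common $\epsilon_0<\epsilon$, which proves sufficiency. If the inclusion fails for every $i$ in some $\mathcal I(v)$, choose $q_i(0)\in[m_i,M_i]\setminus O_i(\epsilon)$ for those pixels. Then $\epsilon^*(\q)\ge\epsilon$.
\end{IEEEproof}

\begin{rem}
Unlike \eqref{eq:old}, formula \eqref{eq:hstar} contains no factor $m_i/M_i$, and it cannot decrease when a pixel is added. Each mode in $\mathcal V$ needs only one suitable pixel.
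\end{rem}

\begin{rem}
Problem~\ref{prob}-2 asks for the kind of robustness that a sector design is meant to supply. Suppose that a linear controller makes the loop with measurements $(1+\Delta_i(t))y_i$ uniformly exponentially stable and $\epsilon$-regulated for all measurable $\Delta_i$ in a sector. Fixing the realized $\Delta_i$ and using superposition shows that a vanishing disturbance leaves the asymptotic error unchanged. The final-value argument in \cite{source} treats $\Delta_i$ as time-invariant, although the actual error of the held estimate varies in time. None of our proofs relies on that argument.
\end{rem}

\begin{rem}
The constant $\kappa_i$ can be smaller than $\|c_i\|$. For $\dot x_1=x_1+x_2$, $\dot x_2=u$ and $c_i'x=x_1$, we have $x_2=-x_1$ at a maximum of $x_1$. Hence $\kappa_i=1/\sqrt2$, attained at an equilibrium. In general, restricting \eqref{eq:kappa} to trigonometric polynomials of a given period and degree gives a finite-dimensional convex program. By the Fej\'er argument in Lemma~\ref{lem:probe}, the supremum of these programs is $\kappa_i$. Any lower bound on $\kappa_i$, inserted in \eqref{eq:hstar}, gives a valid sufficient threshold.
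\end{rem}

\begin{rem}
The theorems concern asymptotic error, as does the problem posed in \cite{source}. They do not assert Lyapunov stability of the set-point. The transient may be large and may cross zero luminosity, and the input may be large when $h$ is close to $h^*$. The constant $\eta$ comes from a compactness argument, so we have no explicit values for $\eta$, $\delta_0$ or $\omega_0$.
\end{rem}

\section{Numerical Example}

We evaluate \eqref{eq:new} for the system studied in \cite{source}. No simulation is involved. The data are
\[
A=\begin{bmatrix}2&10\\0&5\end{bmatrix},\quad
B=\begin{bmatrix}1\\1\end{bmatrix},\quad
c=\frac1{\sqrt5}\begin{bmatrix}2\\1\end{bmatrix},\quad
x_d=\begin{bmatrix}-0.2321\\0.0928\end{bmatrix},\quad \epsilon=0.05 .
\]
The vector $x_e=(5,-2)'/(7\sqrt5)$ satisfies
\[
\|x_e\|^2=\frac{29}{245},\qquad Ax_e=-\frac{10}{7\sqrt5}B,\qquad c-x_e=\frac{9}{7\sqrt5}B .
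\]
Lemma~\ref{lem:kappa}(c) therefore gives $\kappa=1$.

The pixel offsets are $\{0\}$ for $r=1$, $\{0,\pm0.01\}\times\{0\}$ for $r=3$, and $\{0,\pm0.01\}^2$ for $r=9$. With $\beta\le10^{-4}$, the set-point is bright in all three cases. The base of the logarithm is not specified in the example of \cite{source}; we take $b=e$.
\begin{center}
\begin{tabular}{c|c|c|c}
$r$ & $d=\min_i|d_i|$ & threshold reported in \cite{source} & critical threshold $h^*$\\ \hline
1 & 0.1661 & 0.1511 & 0.311\\
3 & 0.1572 & 0.1510 & 0.330\\
9 & 0.1527 & 0.1508 & 0.340
\end{tabular}
\end{center}
With this base, the admissible threshold more than doubles, and it grows with the number of pixels. The values from \cite{source} assume that each reference is known to within $0.002$, while those in the last column assume no knowledge of the references. Without disturbances or latency, Theorem~\ref{thm:exact} allows every $h$ and gives zero asymptotic error.

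\section{Conclusions and Future Work}

For the plant and sensor of Section~II, the event threshold does not limit asymptotic accuracy in the absence of disturbances and latency. Arbitrarily small vanishing disturbances change this. They can force a pixel that sees any given non-decaying mode to keep moving between two levels. The least state amplitude that allows such motion for every mode is $\epsilon^*(\q)$, and a probing controller approaches it without knowing the levels. This yields the critical threshold \eqref{eq:hstar}.

It remains open to find the critical threshold under input bounds, under the constraint that luminosity stay positive during the transient, or with noisy pixel thresholds. An explicit estimate of $\eta$ would also be useful, since it would give numerical margins for disturbance and latency.

\begin{thebibliography}{99}

\bibitem{dvs} P. Lichtsteiner, C. Posch, and T. Delbruck, ``A $128\times128$ 120 dB 15 $\mu$s latency asynchronous temporal contrast vision sensor,'' \emph{IEEE J. Solid-State Circuits}, vol.~43, 2008.

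\bibitem{survey} G. Gallego et al., ``Event-based vision: A survey,'' arXiv:1904.08405, 2019.

\bibitem{source} P. Singh, S. Z. Yong, and E. Frazzoli, ``Set-point regulation of linear continuous-time systems using neuromorphic vision sensors,'' arXiv:1609.05483, 2016.

\bibitem{cdc} P. Singh, S. Z. Yong, J. Gregoire, A. Censi, and E. Frazzoli, ``Stabilization of linear continuous-time systems using neuromorphic vision sensors,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.

\bibitem{acc} P. Singh, S. Z. Yong, and E. Frazzoli, ``Stabilization of stochastic linear continuous-time systems using noisy neuromorphic vision sensors,'' in \emph{Proc. American Control Conf.}, 2017.

\bibitem{tac} P. Singh, S. Z. Yong, and E. Frazzoli, ``Regulation of linear systems using event-based detection sensors,'' \emph{IEEE Trans. Automatic Control}, vol.~64, 2019.

\bibitem{mordad} M. Mordad, K. Behzad, D. Biswas, N. J. Cowan, and M. Siami, ``Bio-inspired event-based visual servoing for ground robots,'' arXiv:2603.23672, 2026.

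\bibitem{hashimoto} K. Hashimoto, K. Serizawa, and M. Kishida, ``Receding-horizon maximum-likelihood estimation of neural-ODE dynamics and thresholds from event cameras,'' arXiv:2603.05011, 2026.

\bibitem{sur} J. Sur and B. E. Paden, ``State observer for linear time-invariant systems with quantized output,'' \emph{J. Dynamic Systems, Measurement, and Control}, vol.~120, pp.~423--426, 1998.

\bibitem{kofman} E. Kofman and J. H. Braslavsky, ``Level crossing sampling in feedback stabilization under data-rate constraints,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2006.

\bibitem{timing} M. J. Khojasteh, P. Tallapragada, J. Cort\'es, and M. Franceschetti, ``The value of timing information in event-triggered control,'' arXiv:1609.09594, 2016.

\bibitem{wang08} L. Y. Wang, G. Xu, and G. G. Yin, ``State reconstruction for linear time-invariant systems with binary-valued output observations,'' \emph{Systems \& Control Letters}, vol.~57, 2008.

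\bibitem{wang11} L. Y. Wang, C. Li, G. G. Yin, L. Guo, and C.-Z. Xu, ``State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations,'' \emph{IEEE Trans. Automatic Control}, vol.~56, 2011.

\bibitem{zoom} D. Liberzon and D. Ne\v{s}i\'c, ``Input-to-state stabilization of linear systems with quantized state measurements,'' \emph{IEEE Trans. Automatic Control}, vol.~52, 2007.

\end{thebibliography}

\appendices
\section{Physical Example}

Consider a camera on a planar, force-actuated platform with position $p\in\mathbb R^2$, so that $\ddot p=u$ and $x=(p,\dot p)$. Pixel $i$ faces a patch of luminosity $y_i=\gamma_i'p+d_i$ with $\gamma_i\neq0$. The plant is detectable exactly when two of the gradients $\gamma_i$ are not parallel, so a common gradient would not suffice here.

Since $c_i=(\gamma_i,0)$ satisfies $Ac_i=0$, Lemma~\ref{lem:kappa}(c) gives $\kappa_i=\|\gamma_i\|$. The eigenvectors of $A$ are the nonzero vectors $(p,0)$. A set of pixels therefore meets every $\mathcal I(v)$ exactly when its gradients span the plane. For a bright set-point, \eqref{eq:hstar} becomes
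\[
h^*=\max_{i,j:\ \gamma_i\nparallel\gamma_j}\ \min_{k\in\{i,j\}}\ \log_b\sqrt{\frac{|d_k|+\epsilon\|\gamma_k\|}{|d_k|-\epsilon\|\gamma_k\|}} .
\]
The critical threshold is thus set by the best pair of pixels with independent gradients.

\end{document}
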